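# Frame Bounds for Continuous Equivariant Learning from Vanishing Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averaging a network over weighted coordinate frames makes it equivariant and keeps it continuous. Frick and Kenschaft proved that, for $n$ labeled vectors spanning $\mathbb{R}^d$ with $d\ge2$ fixed, the least possible number of frames is linear in $n$. Their lower bounds rest on a cup-length theorem for distributional sectional category and on characteristic classes of Grassmannians. We give a short proof of their full theorem, with the same constants, that needs neither. We find an input at which the first $n-d$ complex moments of the frames vanish in each of $\lfloor d/2\rfloor$ coordinate planes, and polynomial interpolation shows that a few frames cannot cancel in this way. The only topological fact we use is the invariance of a signed count of zeros. One argument covers even and odd $d$ and both $\mathrm{SO}(d)$ and $\mathrm{O}(d)$.

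## 1 Introduction

A model that predicts forces should give rotated answers on rotated inputs. Any network can be made to do so by evaluating it in coordinate axes that turn with the input (Puny et al., 2022). In general no single choice of axes, or *frame*, depends continuously on the input, so one averages over several frames with varying weights (Dym et al., 2024; Pozdnyakov and Ceriotti, 2023). Each frame costs a network evaluation. Frick and Kenschaft determined how many are needed, up to a factor depending on the dimension (Theorem 1 in Section 2). We give a simpler proof of their theorem.

The plane shows the idea. An input is a vector $z\in\mathbb{C}^n$, a frame is a unit complex number, and the weights form a probability measure $\mu_z$ on the circle. Rotating $z$ by $t$ multiplies the moment $\int\zeta^j\,d\mu_z(\zeta)$ by $t^j$. By the Borsuk–Ulam theorem for the circle group, any $n-1$ continuous functions that transform in this way have a common zero on a sphere in $\mathbb{C}^n$. We spend one equation on $z_1^2+\dots+z_n^2=0$, which forces the input to span the plane, and the others on the first $n-2$ moments. These moments can vanish only if $\mu_z$ has at least $n-1$ atoms, which is the sharp bound.

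In $\mathbb{R}^d$ we do the same in $\lfloor d/2\rfloor$ orthogonal planes at once. For even $d$ these planes span the space, so the first axis of any frame has a nonzero projection to one of them. For odd $d$ they miss a line, and we follow two axes, since both cannot lie in that line. This accounts for the factor of two between the even and odd bounds.

## 2 Setting and main result

Let $G$ be $\mathrm{SO}(d)$ or $\mathrm{O}(d)$, acting by left multiplication on the set $\mathcal{M}^{\mathrm{fr}}_{d,n}$ of real $d\times n$ matrices of rank $d$. A *weighted frame* is a family of finitely supported probability measures $\mu_A$ on $G$, indexed by $A\in\mathcal{M}^{\mathrm{fr}}_{d,n}$. Points of positive mass are called *atoms*. The family is *continuous* if $A\mapsto\int\varphi\,d\mu_A$ is continuous for every continuous function $\varphi$ on $G$. It is *equivariant* if, for all such $\varphi$ and all $R\in G$,

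$$\int\varphi(g)\,d\mu_{RA}(g)=\int\varphi(Rg)\,d\mu_A(g).$$

The number $\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})$ is the minimum of $\sup_A|\operatorname{supp}\mu_A|$ over continuous equivariant weighted frames. A *probe* is a fixed matrix $P\in\mathbb{R}^{n\times d}$, which proposes the columns of $AP$ as axes.

**Theorem 1** (Linear frame bounds; Frick and Kenschaft)**.** *For $n>d\ge2$ and either group $G$,*

$$1+\left\lfloor\frac{n-d}{2}\right\rfloor\;\le\;\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})\;\le\;d(n-d)+1, \tag{1}$$

*where the upper bound is realized by $d(n-d)+1$ explicit probes. If $d$ is even, then $\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})\ge n-d+1$, with equality for $G=\mathrm{SO}(2)$.*

In particular, the number is $\Theta(n)$ for fixed $d$, and for $d=3$ it lies between $\lfloor(n-1)/2\rfloor$ and $3n-8$. We prove the lower bounds in Section 4, also for weighted frames defined only where $AA^\top=I_d$. The upper bounds are in Section 5.

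## 3 Related work

**Lower bounds for weighted frames.** Dym et al. (2024) raised the problem for rotations. To our knowledge, the only earlier proof of Theorem 1 is that of Frick and Kenschaft, whose lower bound takes four steps:

1. They identify $\mathrm{wfr}_G-1$ with the analog sectional category of a Stiefel bundle.
2. They pass to distributional sectional category by a result of Knudsen and Weinberger (2026).
3. They apply the rational cup-length theorem of Daundkar and García-Calcines (2026), which is proved using symmetric products, transfer, and tautness of Alexander–Spanier cohomology.
4. They show that suitable powers of Pontryagin and Euler classes of oriented Grassmannians are nonzero.

We replace the first three steps by an interpolation argument (Lemma 3). The fourth becomes a count of roots of unity (Lemma 2), based on a zero-counting principle that their fourth step also uses. Their paper contains two further arguments, neither of which gives the whole theorem. Dold's theorem yields a smaller slope, and an argument through dimension theory and the Vietoris–Begle theorem recovers the constants for $d=2,3$.

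**Borsuk–Ulam theorems.** Lemma 2 is a known statement in the tradition of Fadell and Husseini (1988). It follows from Lemma 3.4 of Crabb (2022), proved there with Borel cohomology. We prove it directly by the standard method of counting the zeros of one model map (see Musin, 2012). Our model imitates the start systems of polynomial continuation (Sommese and Wampler, 2005). The device of extending a function to a product of spheres and then imposing orthogonality by extra equations comes from Chan et al. (2020, Theorem 3.3), who use it for sign changes.

**Moments.** Lemma 3 is classical, being a form of the invertibility of Vandermonde matrices. Adams et al. (2020) combine trigonometric moments of measures on the circle with Borsuk–Ulam theorems. Our contribution is the reduction of the frame bounds to these two lemmas, in Proposition 4.

**Constructions.** We claim no new idea for the upper bounds. Frick and Kenschaft obtain their probes from Wronskian rank condensers. We follow their construction, but check coverage by the Cauchy–Binet argument for rank condensers of Forbes and Shpilka (2012) and Forbes et al. (2014). The planar frame is also theirs, refining one of Dym et al. (2024).

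## 4 Why must some input have many frames?

### 4.1 Common zeros on a product of spheres

We use one textbook fact (Hirsch, 1976, Chapter 5, Section 2). Consider an oriented smooth vector bundle over a closed oriented manifold whose dimension equals the rank. *If one smooth section has only nondegenerate zeros, and the signs of its Jacobian determinants there have nonzero sum, then every continuous section has a zero.*

Let $N\ge2$ and $S=\{v\in\mathbb{C}^N:\|v\|^2=2\}$. The torus $T=(S^1)^m$ acts freely on $S^m$ by $tz=(t_1z_1,\dots,t_mz_m)$. We say that a continuous function $f\colon S^m\to\mathbb{C}$ has *level* $p$ if there are integers $a_1,\dots,a_p$, with $a_p>0$, such that

$$f(tz)=t_1^{a_1}\cdots t_p^{a_p}\,f(z)\qquad\text{for all }t\in T,\ z\in S^m. \tag{2}$$

**Lemma 2** (Common zeros)**.** *A family consisting of at most $N-1$ functions of each level $1,\dots,m$ has a common zero.*

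*Proof.* After adding copies of the zero function, we may list the family as $f_{pj}$, with $1\le p\le m$ and $1\le j<N$, where $f_{pj}$ has level $p$. Let $T$ act on the coordinates of $\mathbb{C}^{m(N-1)}$ by the corresponding factors in (2). The family is then a section of the bundle

$$(S^m\times\mathbb{C}^{m(N-1)})/T\;\longrightarrow\;S^m/T=(\mathbb{CP}^{N-1})^m.$$

Base and fiber have the same dimension and carry their complex orientations. It suffices to find a smooth section that has a zero and has positive Jacobian determinant at each zero.

Write $z_p=(z_{p1},\dots,z_{p,N-1},y_p)$. Put $y^{[a]}=y^a$ for $a\ge0$ and $y^{[a]}=\bar y^{\,|a|}$ for $a<0$. If $f_{pj}$ has exponents $a_1,\dots,a_p$, then so does

$$h_{pj}(z)=y_1^{[a_1]}\cdots y_{p-1}^{[a_{p-1}]}\,\bigl(z_{pj}^{a_p}-y_p^{a_p}\bigr).$$

Thus $h=(h_{pj})$ is a smooth section of the same bundle. At a zero of $h$, every $y_p$ is nonzero. Otherwise, for the first $p$ with $y_p=0$, the equations $h_{pj}=0$ would give $z_p=0\notin S$.

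Where all $y_p$ are nonzero, each orbit has a unique representative with all $y_p>0$. This trivializes the bundle over the affine chart with coordinates $u_{pj}=z_{pj}/y_p$. There $h_{pj}$ is a smooth positive function times $u_{pj}^{a_p}-1$. So the zeros of $h$ are tuples of roots of unity, and $(1,\dots,1)$ is one of them. At each zero the derivative is an invertible complex diagonal matrix, whose real determinant is positive. □

### 4.2 Lower bounds from vanishing moments

**Lemma 3** (Few atoms cannot cancel)**.** *Let $\nu$ be a finite positive measure supported on at most $r$ points of $\mathbb{C}$. If $\int\zeta^j\,d\nu(\zeta)=0$ for $j=1,\dots,r$, then $\nu$ has no atom other than $0$.*

*Proof.* Let $Q(\zeta)=1-\prod_c(1-\zeta/c)$, where $c$ runs over the nonzero atoms. This polynomial has degree at most $r$ and no constant term, so $\int Q\,d\nu=0$. It vanishes at $0$ and equals $1$ at every other atom, so the integral is $\nu(\mathbb{C}\setminus\{0\})$. □

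**Proposition 4** (An input with many frames)**.** *Let $n>d\ge2$, and set $s=1$ for even $d$ and $s=2$ for odd $d$. Every continuous equivariant weighted frame has an input $A$ with $AA^\top=I_d$ and*

$$s\,|\operatorname{supp}\mu_A|>n-d.$$

*Proof.* Put $m=\lfloor d/2\rfloor$, $r=n-d$ and $N=2m+r$. Thus $N=n$ for even $d$, and $N=n-1$ for odd $d$.

*The inputs.* For $z\in S^m$, let $B(z)$ be the $2m\times N$ matrix with rows $\operatorname{Re}z_1,\operatorname{Im}z_1,\dots,\operatorname{Re}z_m,\operatorname{Im}z_m$. Define the $d\times n$ matrix

$$A(z)=B(z)\quad(d\text{ even}),\qquad A(z)=\begin{pmatrix}B(z)&0\\0&1\end{pmatrix}\quad(d\text{ odd}).$$

For $v\in\mathbb{R}^d$ and $1\le p\le m$, let $\pi_p(v)=v_{2p-1}+\sqrt{-1}\,v_{2p}$. For $t\in T$, let $R_t\in\mathrm{SO}(d)$ multiply each $\pi_p(v)$ by $t_p$, fixing $v_d$ if $d$ is odd. Then $A(tz)=R_tA(z)$.

*The equations.* Write $v\cdot w=\sum_iv_iw_i$, without conjugation. For each $p$, take the $2p-1$ functions

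$$z_p\cdot z_q\quad(q\le p),\qquad z_p\cdot\bar z_q\quad(q<p), \tag{3}$$

all of level $p$. Take also the $r$ functions

$$F_{pj}(z)=\det(AA^\top)\int\sum_{\ell=1}^{s}\pi_p(ge_\ell)^j\,d\mu_A(g)\qquad(1\le j\le r), \tag{4}$$

where $A=A(z)$ and $ge_\ell$ is column $\ell$ of $g$. Set $F_{pj}(z)=0$ if $A$ has rank less than $d$. The integral is continuous at full rank and bounded by $s$ in absolute value, so $F_{pj}$ is continuous on all of $S^m$. Equivariance under $R_t$ gives $F_{pj}(tz)=t_p^jF_{pj}(z)$, so $F_{pj}$ has level $p$.

There are $2p-1+r\le N-1$ functions of level $p$. By Lemma 2, the functions (3) and (4), for all $p$, have a common zero $z$. Fix $A=A(z)$.

*The common zero.* Since $z_p\cdot z_p=0$ and $\|z_p\|^2=2$, the vectors $\operatorname{Re}z_p$ and $\operatorname{Im}z_p$ are orthonormal. For $q<p$, the vanishing of (3) gives $z_p\cdot\operatorname{Re}z_q=z_p\cdot\operatorname{Im}z_q=0$. Hence $AA^\top=I_d$. The vanishing of (4) now says that the first $r$ moments of each measure

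$$\nu_p=\sum_{g\in\operatorname{supp}\mu_A}\mu_A(\{g\})\sum_{\ell=1}^{s}\delta_{\pi_p(ge_\ell)}$$

are zero.

Suppose that $s\,|\operatorname{supp}\mu_A|\le r$, and take any atom $g$ of $\mu_A$. Lemma 3 gives $\pi_p(ge_\ell)=0$ for all $p\le m$ and $\ell\le s$. The $s$ independent vectors $ge_\ell$ then lie in the common kernel of the $\pi_p$, which has dimension $d-2m=s-1$. This is a contradiction. □

The proposition also applies to a weighted frame defined only where $AA^\top=I_d$. Extend it to $\mathcal{M}^{\mathrm{fr}}_{d,n}$ by composing with the continuous equivariant map $A\mapsto(AA^\top)^{-1/2}A$, which fixes those inputs.

## 5 An explicit bank of probes

For real $x$, let $P(x)$ be the $n\times d$ matrix with entries

$$P(x)_{ij}=x^i\,i^{\,j-1}\qquad(1\le i\le n,\ 1\le j\le d).$$

Our probes are $P(1),\dots,P(K)$, where $K=d(n-d)+1$.

**Lemma 5** (Coverage)**.** *For every $A\in\mathcal{M}^{\mathrm{fr}}_{d,n}$, at least one of $AP(1),\dots,AP(K)$ is invertible.*

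*Proof.* For $I=\{i_1<\dots<i_d\}$, let $A_I$ consist of the columns of $A$ indexed by $I$. The Cauchy–Binet and Vandermonde formulas give

$$\det(AP(x))=\sum_I\det(A_I)\prod_{j<\ell}(i_\ell-i_j)\;x^{i_1+\dots+i_d}.$$

Let $b_j$ be the least index for which the first $b_j$ columns of $A$ have rank $j$. Columns $b_1,\dots,b_d$ form a basis, and $\det A_I\ne0$ implies $i_j\ge b_j$ for all $j$. So exactly one nonzero summand has degree $b_1+\dots+b_d$, and the polynomial is nonzero. Its exponents lie between $d(d+1)/2$ and $d(d+1)/2+d(n-d)$, so it has at most $d(n-d)<K$ nonzero roots. □

One may also orthonormalize the columns of each probe, as Frick and Kenschaft do. This only multiplies each determinant by a nonzero constant.

*Proof of Theorem 1.* Proposition 4 gives the lower bound $1+\lfloor(n-d)/s\rfloor$. This is $1+\lfloor(n-d)/2\rfloor$ for odd $d$ and the larger number $n-d+1$ for even $d$.

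For the upper bound, let $\gamma(C)\in G$ be obtained from an invertible $d\times d$ matrix $C$ by applying Gram–Schmidt to its columns, and negating the last column if $G=\mathrm{SO}(d)$ and $\det C<0$. The map $\gamma$ is continuous, and $\gamma(RC)=R\gamma(C)$ for $R\in G$. Define

$$\mu_A=\sum_{x=1}^{K}w_x(A)\,\delta_{\gamma(AP(x))},\qquad w_x(A)=\frac{\det(AP(x))^2}{\sum_{x'=1}^{K}\det(AP(x'))^2},$$

omitting terms of weight zero. The denominator is positive by Lemma 5. The weights are invariant, so $\mu$ is equivariant, and it has at most $K$ atoms. A continuous function $\varphi$ on $G$ is bounded, so $w_x(A)\,\varphi(\gamma(AP(x)))$ extends continuously by zero to the inputs where $AP(x)$ is singular. Hence $\mu$ is continuous, which proves (1).

For $G=\mathrm{SO}(2)=S^1$, regard the columns of $A$ as complex numbers $c_1,\dots,c_n$. As $A$ has rank two, $c_1,\dots,c_{n-1}$ are not all zero. Give $c_j/|c_j|$ weight proportional to $|c_j|^2$, for each $j<n$ with $c_j\ne0$. This weighted frame is equivariant and continuous for the same reasons. It has at most $n-1$ atoms, matching the lower bound. □

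## 6 Conclusions and open questions

Continuity forces an input at which many moments of the frames cancel, and cancellation requires many frames. The proof uses equivariance only under the rotations $R_t$, and it reads only one or two columns of each frame.

For even $d$, it therefore shows that a continuous equivariant weighted choice of a *single unit vector* already needs $n-d+1$ atoms. This is exact. The first $n-d+1$ columns of a full-rank input cannot all vanish, and their directions, weighted by squared length, give such a choice. Any better lower bound for even $d$ must use more than one axis. Determining $\mathrm{wfr}_G(\mathcal{M}^{\mathrm{fr}}_{d,n})$ in general for $d\ge3$ remains open, as far as we know.

## References

Henry Adams, Johnathan Bush, and Florian Frick. Metric thickenings, Borsuk–Ulam theorems, and orbitopes. *Mathematika*, 66(1):79–102, 2020.

Yu Hin Chan, Shujian Chen, Florian Frick, and J. Tristan Hull. Borsuk–Ulam theorems for products of spheres and Stiefel manifolds revisited. *Topological Methods in Nonlinear Analysis*, 55:553–564, 2020. arXiv:1902.00935.

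M. C. Crabb. Borsuk–Ulam theorems for elementary abelian 2-groups. arXiv:2201.09564, 2022.

Navnath Daundkar and José Manuel García-Calcines. New bounds on distributional sectional category and applications to distributional homotopic distance. arXiv:2608.08298, 2026.

Nadav Dym, Hannah Lawrence, and Jonathan W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. In *Proceedings of the 41st International Conference on Machine Learning*, pages 12228–12267, 2024.

Edward Fadell and Sufian Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems*, 8:73–85, 1988.

Michael A. Forbes and Amir Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. In *Proceedings of the 44th Annual ACM Symposium on Theory of Computing*, 2012. arXiv:1111.0663.

Michael A. Forbes, Ramprasad Saptharishi, and Amir Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. In *Proceedings of the 46th Annual ACM Symposium on Theory of Computing*, pages 867–875, 2014. Full version: arXiv:1309.5668.

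Florian Frick and Nathaniel Kenschaft. Continuous equivariant learning with linearly many frames. Manuscript.

Morris W. Hirsch. *Differential Topology*. Springer, 1976.

Ben Knudsen and Shmuel Weinberger. On the analog category of finite groups. *Algebraic & Geometric Topology*, 26(4):1585–1596, 2026.

Oleg R. Musin. Borsuk–Ulam type theorems for manifolds. *Proceedings of the American Mathematical Society*, 140(7):2551–2560, 2012.

Sergey N. Pozdnyakov and Michele Ceriotti. Smooth, exact rotational symmetrization for deep learning on point clouds. In *Advances in Neural Information Processing Systems*, volume 36, 2023.

Omri Puny, Matan Atzmon, Heli Ben-Hamu, Ishan Misra, Aditya Grover, Edward J. Smith, and Yaron Lipman. Frame averaging for invariant and equivariant network design. In *International Conference on Learning Representations*, 2022.

Andrew J. Sommese and Charles W. Wampler. *The Numerical Solution of Systems of Polynomials Arising in Engineering and Science*. World Scientific, 2005.
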